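# How Much Memory Can Replace Truncation in a Conjugate Gradient Method?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fatemi's limited memory methods choose the conjugate gradient parameter by a least-squares fit to the last $m+1$ conjugacy conditions. Their convergence proof truncates this parameter from below. We ask whether memory can make the truncation unnecessary, and let the memory $m_k$ vary with the iteration. The objective is bounded below on $\mathbb R^n$ and has a Lipschitz gradient. The steps satisfy the Wolfe conditions, and either the weight function is the one introduced here or the steps are stationary along the search line.

With full memory, the angle between $d_k$ and $-g_k$ stays bounded away from $\pi/2$ on every run, so $\sum\|g_k\|^2<\infty$. If at most $O(k^{\nu_n})$ pairs have been discarded by iteration $k$, for an explicit $\nu_n>0$, then $\liminf\|g_k\|=0$. In contrast, if $n\ge4$, $m_k\ge2$ and at least $k^{7/8}$ pairs have been discarded, the method can fail on a function with bounded level sets, even when every step is a strict local minimizer along its line. This covers every fixed memory $m\ge2$.

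**Key words:** *conjugate gradient method, limited memory, truncation, global convergence, counterexample*

**Mathematics Subject Classification:** *90C52, 65K05, 90C26*

## 1 Introduction

Our subject is the problem $\min_{x\in\mathbb R^n}f(x)$, under the following assumption.

**(H)** $f$ is bounded below, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Conjugate gradient methods have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{1.1}$$

Throughout, the steps $\alpha_k>0$ satisfy the Wolfe conditions with $0<c_1<c_2<1$:

$$f(x_{k+1})-f(x_k)\le c_1g_k^Ts_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{1.2}$$

We call a step *stationary* if also $g_{k+1}^Td_k=0$. We consider only runs on which no gradient vanishes.

The Hestenes–Stiefel parameter [9] enforces the conjugacy condition $d_{k+1}^Ty_k=0$. Powell [11] showed that the resulting method can cycle with exact line searches. Gilbert and Nocedal [7] obtained $\liminf\|g_k\|=0$, under a sufficient descent condition, by replacing $\beta_k$ with $\max(\beta_k,0)$. The nonconvex convergence theorems of Dai and Liao [3], Hager and Zhang [8], and Dai and Kou [2] also use truncations.

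Storing more of the history does not rescue the related quasi-Newton methods. Dai [1] gave a counterexample for BFGS. Diao [5] recently gave counterexamples, for arbitrary strong Wolfe constants, for a class that contains BFGS, L-BFGS with any memory, and the Hestenes–Stiefel method.

Fatemi [6] uses memory differently. He keeps the recurrence (1.1) and fits the single scalar $\beta_k$ to $m+1$ conjugacy conditions. In general the latest condition then no longer holds exactly, so examples built on it do not carry over. His convergence proof again uses a truncation: Theorem 4.4 of [6] prints the untruncated symbol, but its proof concerns the truncated parameter (4.2) of that paper. This suggests a question. *Can the old conjugacy conditions do the work of the truncation, and how many of them must be kept?*

We show that they can, but only if almost all of them are kept. Let $m_k$ be the memory at iteration $k$, so that $k-m_k$ pairs have been discarded. The first two results below hold for the weight function of Section 2. They also hold for Fatemi's two weight functions when the steps are stationary.

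1. If $m_k=k$, every run satisfies an angle condition and $\sum\|g_k\|^2<\infty$ (Theorem 4.1). This is stronger than the conclusion $\liminf\|g_k\|=0$ of the theorems cited above, and bounded iterates are not assumed.
2. If $k-m_k=O(k^{\nu_n})$ with $\nu_n=73^{-2n-2}$, then $\liminf\|g_k\|=0$ (Theorem 4.3).
3. If $n\ge4$, $m_k\ge2$ for $k\ge2$, and eventually $k-m_k\ge k^{7/8}$, the method can fail for every weight function (Theorem 5.1).

Thus no fixed memory suffices, nor does keeping any fixed fraction of the history smaller than one. Yet a positive power of $k$ pairs may be discarded safely.

Section 2 defines the methods, and Section 3 studies their search directions. The convergence theorems are in Section 4 and the counterexample is in Section 5. Section 6 lists what remains open.

## 2 The Class with Variable Memory

Fix integers $0\le m_k\le k$, and put

$$\ell_k=k-m_k,\qquad J_k=\{\ell_k,\dots,k\},\qquad Y_k=\sum_{j\in J_k}(y_j^Td_k)^2,\qquad T_k=\sum_{j\in J_k}\|y_j\|^2 .$$

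Formula (2.4) of [6] reads

$$\beta_k=\frac1{Y_k}\Big[\sum_{j\in J_k}(y_j^Td_k)\,(y_j-\tau_ks_j)^Tg_{k+1}-\mu_k\,g_{k+1}^Td_k\Big]. \tag{2.1}$$

Here $\tau_k=t/(1+t^2)\in[0,\frac12]$ and $\mu_k=1/(2M(1+t^2))$, where $M$ is the weight function and $t$ is an estimate of the next step length. We take (2.1) as the definition of the method and never truncate it. We do not assume the extended secant equation from which it is derived in [6]. On a strictly convex quadratic with exact line searches, (2.1) gives the linear conjugate gradient method for every choice of $m_k$.

In Sections 3 and 4 we assume that, for some constants $\gamma\ge0$ and $\lambda>(1+\gamma)^2/2$,

$$\tau_k^2\sum_{j\in J_k}(s_j^Tg_{k+1})^2\le\gamma^2T_k\|g_{k+1}\|^2,\qquad \mu_k=\lambda T_k. \tag{2.2}$$

The second condition is the weight function $M=1/(2\lambda(1+t^2)T_k)$. It is Fatemi's $M_2$, up to a constant, with the factor $m+1$ removed from the denominator. The first condition holds if $\tau_k=0$. It also holds, with $\gamma=2\gamma_4$, under his restriction [6, (3.16)],

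$$t\le \frac{2\gamma_4\,y_k^Ts_k}{\|s_k\|\sum_{j\in J_k}\|s_j\|}.$$

**Remark 2.1.** At a stationary step, $\mu_k$ has no effect, so the second condition in (2.2) costs nothing. The choice of $t$ in [6, (3.4)] satisfies $t\sum_{j\in J_k,\,j<k}\|s_j\|\le(\gamma_1/\gamma_2)\|y_k\|$, which gives the first condition because $s_k^Tg_{k+1}=0$. Hence, for stationary steps, Sections 3 and 4 apply to both of Fatemi's parameters $\beta_k^1$ and $\beta_k^2$.

**Remark 2.2.** If all steps are stationary and $m_k\le1$, induction gives $y_{k-1}^Td_k=0$, and (2.1) is the Hestenes–Stiefel parameter. Powell's examples settle that case, so Section 5 treats $m_k\ge2$.

## 3 The Weight Function and Descent Directions

In this section and the next, (H), (1.2) and (2.2) are in force. The letters $c$ and $C$ denote positive constants that may depend on the run, but not on any iteration index. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and put

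$$\sigma_k=\sqrt{Y_k}\,/\,\|d_k\| .$$

This number measures how visible the current direction is to the stored vectors $y_j$.

The method is a descent method, as Lemma 3.1 shows. By (H), $\|g_k\|^2\le2L(f(x_k)-\inf f)$, so $\|g_k\|\le\bar g$ for some constant $\bar g$. We also have

$$\sum_k\cos^2\theta_k\,\|g_k\|^2<\infty,\qquad \sum_k\cos\theta_k\,\|g_k\|\,\|y_k\|<\infty. \tag{3.1}$$

The first relation is Zoutendijk's condition [10, Theorem 3.2]. The second follows by summing the first inequality in (1.2) and using $\|y_k\|\le L\|s_k\|$.

Part (i) of the next lemma follows the descent estimates in [6, 8].

**Lemma 3.1.** *The method is well defined, and the following hold.*

(i) $g_k^Td_k\le-c_0\|g_k\|^2$, *where* $c_0=1-(1+\gamma)^2/(4\lambda)>\frac12$.

(ii) $\cos\theta_{k+1}\ge c\,\sigma_k/\sqrt{T_k}$.

(iii) $\|d_{k+1}\|\le C(k+1)/\sigma_k$.

(iv) $|g_j^Td_k|\le C\sqrt{k+1-j}\,\sqrt{Y_k}$ *for* $j\in J_k$.

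*Proof.* Assume (i) at index $k$; it is clear for $k=0$. By (1.2),

$$y_k^Td_k\ge(1-c_2)|g_k^Td_k|>0. \tag{3.2}$$

Hence $Y_k>0$. Write $g=g_{k+1}$, $u=d_k/\sqrt{Y_k}$ and $K=1+\gamma$. Then

$$d_{k+1}=-g+(b-\lambda T_k\,g^Tu)\,u,\qquad b=\sum_{j\in J_k}(y_j^Tu)(y_j-\tau_ks_j)^Tg .$$

Since $\sum_j(y_j^Tu)^2=1$, condition (2.2) gives $|b|\le K\sqrt{T_k}\|g\|$. With $r=\sqrt{T_k}\,|g^Tu|$, we get

$$-g^Td_{k+1}\ge\|g\|^2-K\|g\|r+\lambda r^2 .$$

The right side is at least $c_0\|g\|^2$, which proves (i). It is also at least $c(\|g\|^2+r^2)$.

Next, $\|u\|=1/\sigma_k$ and $\sigma_k\le\sqrt{T_k}$, so

$$\|d_{k+1}\|\le C(\|g\|+r)\sqrt{T_k}/\sigma_k .$$

The last two displays give (ii). By (3.2), $|g^Td_k|\le y_k^Td_k+|g_k^Td_k|\le C\sqrt{Y_k}$, so $r\le C\sqrt{T_k}$. As $T_k\le C(k+1)$, this gives (iii). Finally, (iv) follows from $g_j=g_k-\sum_{i=j}^{k-1}y_i$, (3.2) and the Cauchy–Schwarz inequality. □

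The bound (ii) deteriorates as $T_k$ grows. However, $T_k$ can grow only at the cost of a decrease in $f$. The next lemma uses this to remove $T_k$ from the bound.

**Lemma 3.2.** *Suppose that $\sigma_k\ge\sigma>0$ for $p\le k\le q$. Then*

$$\cos\theta_{k+1}\ge\frac{c\,\sigma}{\sqrt{p+1}+1/\sigma}\qquad(p\le k\le q),$$

*where $c$ does not depend on $p$, $q$ or $\sigma$.*

*Proof.* Let $S_k=\bar g^2+2\sum_{j=0}^k\|g_j\|\|y_j\|$. Then $S_k\le C(k+1)$, and

$$T_k\le\sum_{j=0}^k\|y_j\|^2=\|g_{k+1}\|^2-\|g_0\|^2-2\sum_{j=0}^kg_j^Ty_j\le S_k .$$

So $\cos\theta_{k+1}\ge c\sigma/\sqrt{S_k}$ for $p\le k\le q$. For $p<k\le q$ it follows that

$$\sqrt{S_k}-\sqrt{S_{k-1}}\le\frac{\|g_k\|\|y_k\|}{\sqrt{S_{k-1}}}\le\frac C\sigma\cos\theta_k\,\|g_k\|\|y_k\| .$$

Summing and using (3.1), we obtain $\sqrt{S_k}\le C(\sqrt{p+1}+1/\sigma)$. □

## 4 Global Convergence

**Theorem 4.1.** *Assume (H), (1.2) and (2.2), and let $m_k=k$. Then on every run*

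$$\inf_k\cos\theta_k>0\qquad\text{and}\qquad\sum_k\|g_k\|^2<\infty .$$

*Proof.* Let $P$ be the orthogonal projector onto the span of all the vectors $y_j$. Finitely many of them span this space, and none is discarded. Hence $\|Pd_k\|\le C\sqrt{Y_k}$ for all large $k$.

The vector $g^\perp=(I-P)g_k$ does not depend on $k$. By (1.1), $d_k=Pd_k+\varphi_kg^\perp$ for some scalars $\varphi_k$. If $g^\perp\neq0$, then for large $k$, Lemma 3.1(iv) gives

$$|\varphi_k|\,\|g^\perp\|^2\le|g_k^Td_k|+\bar g\,\|Pd_k\|\le C\sqrt{Y_k}.$$

Whether or not $g^\perp$ vanishes, we therefore have $\|d_k\|\le C\sqrt{Y_k}$ for large $k$. Every $\sigma_k$ is positive, so $\inf_k\sigma_k>0$. Lemma 3.2 with $p=0$ gives the first assertion, and (3.1) gives the second. □

When pairs are discarded, this argument has to be made quantitative. As in [7], we work with the normalized directions $u_k=d_k/\|d_k\|$.

**Lemma 4.2.** *Assume that $\inf_k\|g_k\|>0$ and that $\ell_k=o(k^{1/4})$. Then, for all large $\ell$, all $k>\ell$ and every orthogonal projector $\Pi$,*

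$$\|\Pi u_k\|\le1-c\,\ell^{-12}+C\sum_{j=\ell+1}^k\|\Pi g_j\| . \tag{4.1}$$

*Proof.* Let $e_j=1/\|d_j\|$ and $\rho_j=\beta_j\|d_j\|/\|d_{j+1}\|$. Then $u_{j+1}=\rho_ju_j-e_{j+1}g_{j+1}$, and $e_j\le C$ by Lemma 3.1(i). The same part of that lemma gives

$$\beta_j^2\|d_j\|^2=\|d_{j+1}+g_{j+1}\|^2\le\|d_{j+1}\|^2-(2c_0-1)\|g_{j+1}\|^2 .$$

Thus $|\rho_j|\le1-ce_{j+1}^2$. Unrolling the recurrence from $\ell$ to $k$ yields

$$\|\Pi u_k\|\le1-ce_{\ell+1}^2+C\sum_{j=\ell+1}^k\|\Pi g_j\| . \tag{4.2}$$

It remains to bound $e_{\ell+1}$ from below. For large $k$, apply (4.2) with $\Pi=u_ku_k^T$ and $\ell+1=\lfloor k^{1/4}\rfloor$, so that $\ell\ge\ell_k$. Lemma 3.1(iv) gives $e_{\ell+1}^2\le Ck^{3/2}\sigma_k$. By Lemma 3.1(iii),

$$\|d_{k+1}\|\le Ck^{5/2}\,\|d_{\lfloor k^{1/4}\rfloor}\|^2 .$$

The numbers $A_k=\max(0,\log\|d_k\|/\log k)$ therefore satisfy $A_{k+1}\le\frac52+\frac12A_{\lfloor k^{1/4}\rfloor}+o(1)$. They are bounded by induction, and so $\limsup A_k\le5$. Hence $e_j\ge j^{-6}$ for large $j$, and (4.1) follows from (4.2). □

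**Theorem 4.3.** *Assume (H), (1.2) and (2.2). If $k-m_k=O(k^{\nu_n})$, where $\nu_n=73^{-2n-2}$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\inf_k\|g_k\|>0$. Take a large integer $\ell$ and put $p_i=\ell^{73^i}$ for $0\le i\le2n+1$. For $k\le p_{2n+1}$ we have $\ell_k\le C\ell^{1/73}\le\ell$, so none of the vectors $y_\ell,y_{\ell+1},\dots$ is discarded in this range. Define

$$Q_k=\sum_{j=\ell}^ky_jy_j^T,\qquad\hat Q_k=Q_k+g_\ell g_\ell^T .$$

Then $u_k^TQ_ku_k\le\sigma_k^2$ for $\ell\le k\le p_{2n+1}$. The constants below do not depend on $\ell$.

**Part I.** (A spectral gap) Count the eigenvalues of $Q_{p_i}$ that are at least $p_i^{-6}$, and do the same for $\hat Q_{p_i}$. Both counts are nondecreasing in $i$, and their sum lies in $\{0,\dots,2n\}$. So for some $i\le2n$, both counts are the same at $i$ and $i+1$. Put $p=p_i$ and $q=p^{73}$.

For $p<k\le q$, monotonicity of eigenvalues shows that neither $Q_k$ nor $\hat Q_k$ has an eigenvalue in $[q^{-6},p^{-6})$. Fix such a $k$. Let $P$ and $\hat P$ be the spectral projectors of $Q_k$ and $\hat Q_k$ for the eigenvalues that are at least $p^{-6}$. For $\ell\le j\le k$, each of

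$$\|(I-P)y_j\|,\qquad\|(I-\hat P)y_j\|,\qquad\|(I-\hat P)g_\ell\|$$

is at most $q^{-3}$.

**Part II.** (A bound on $\sigma_k$) By Part I, $\|(I-\hat P)g_j\|\le Cq^{-2}$ for $\ell\le j\le k$. Applying (4.1) with $\Pi=I-\hat P$, we find

$$\|\hat Pu_k\|\ge c\,\ell^{-12}-Cq^{-1}\ge c\,p^{-12}.$$

Consequently

$$c\,p^{-30}\le u_k^T\hat Q_ku_k\le\sigma_k^2+(g_\ell^Tu_k)^2 . \tag{4.3}$$

On the other hand, $\|Pu_k\|\le p^3\sigma_k$ and $\|(I-P)(g_k-g_\ell)\|\le q^{-2}$. With Lemma 3.1(iv), this gives

$$|g_\ell^Tu_k|\le|g_k^Tu_k|+2\bar g\,\|Pu_k\|+q^{-2}\le Cp^3\sigma_k+q^{-2}.$$

Inserting this in (4.3), we get $\sigma_k\ge c\,p^{-18}$ for $p<k\le q$.

**Part III.** (The contradiction) Lemma 3.2 now gives $\cos\theta_{k+1}\ge c\,p^{-36}$ for $p<k\le q$. Hence

$$\sum_k\cos^2\theta_k\,\|g_k\|^2\ge c\,(p^{73}-p)\,p^{-72}.$$

Since $p\ge\ell$ and $\ell$ is arbitrarily large, this contradicts (3.1). □

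## 5 A Counterexample

**Theorem 5.1.** *Let $n\ge4$. Suppose that $m_k\ge2$ for $k\ge2$, and that $k-m_k\ge k^{7/8}$ for all large $k$. Let $\mu_k$ and $\tau_k\in[0,\frac12]$ be given by any rule that uses the data available at $x_{k+1}$. Then there are a function $f$ satisfying (H), with bounded level sets, and a run of (1.1) and (2.1) such that*

(i) *each $x_{k+1}$ is a strict local minimizer of $f$ on the search line;*

(ii) *the strong Wolfe conditions hold for all $0<c_1<c_2<1$;*

(iii) $\inf_k\|g_k\|>0$.

As in Powell's examples [11], the iterates oscillate along a line while the gradients become perpendicular to it. As in [1, 5, 11], we construct the data first and the function afterwards. The new difficulty is to control a fit over windows of arbitrary length. We do this by alternating very large and moderate gradients, which reduces each pair of steps to a uniformly nonsingular linear system.

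*Proof.* We work in a subspace $\mathbb R^3\times\mathbb R$ of $\mathbb R^n$. Let $v_0,v_1,v_2\in\mathbb R^3$ be unit vectors with pairwise inner products $-\frac13$. They are linearly independent, and their indices are read modulo 3.

Five constants are chosen in this order: $R$ large, $\Lambda$ large, $\delta$ small, $k_0$ large and $\epsilon$ small. Put $\bar k=\max(k,k_0)$ and $\epsilon_k=\epsilon\,\bar k^{-7}$. We construct

$$x_k=(X_k,\xi_k),\qquad g_k=(G_k,-\epsilon_kh_k),\qquad d_k=D_k(\epsilon_kz_k,1),$$

with the following properties.

(a) $\|G_j-\Lambda v_{(j-1)/2}\|\le10$ for odd $j$, $\|G_j\|\le2$ for even $j$, and $\|G_j\|\ge\frac12$ for $j\ge1$.

(b) $|h_j|\le5$ for $j\le3$, and $|h_j-1|\le1/\bar j$ for $j\ge4$.

(c) $\|z_j\|\le2$ for all $j$, and $\|z_j-v_{(j-1)/2}\|\le(R+1)/\Lambda$ for odd $j\ge3$.

(d) $D_j<0$ for odd $j\ge3$, and $D_j>0$ for all other $j$.

**Part I.** (Admissible gradients and positions) Fix a finite $\delta$-net of the ball of radius $\Lambda+1$ in $\mathbb R^3$. For $j\ge4$, we will take $G_j=\kappa\Gamma$, where $\Gamma$ is in the net and $\kappa\in[0,2]$ is a multiple of $1/\bar j$. Call these $O(j)$ vectors *admissible at time $j$*.

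Choose a 1-Lipschitz path, defined on a bounded interval starting at 0, that covers all the segments $[0,2\Gamma]$. For each vector admissible at time $j$, fix a parameter $\pi$ at which the path passes through it. Order the resulting pairs $(\pi,j)$ lexicographically. Inserting an interval for each pair, in the manner of Denjoy [4], we set

$$\xi(\pi,j)=\pi+\tfrac12j^{-3}+\sum_{(\pi',j')<(\pi,j)}j'^{-3}.$$

There are $O(j)$ pairs for each $j$, so these numbers lie in a bounded interval $(0,B)$. Distinct pairs satisfy

$$|\xi(\pi,j)-\xi(\pi',j')|\ge|\pi-\pi'|+\tfrac12(j^{-3}+j'^{-3}). \tag{5.1}$$

When $G_j$ is chosen, with parameter $\pi$, we put $\xi_j=\xi(\pi,j)$ if $j$ is even and $\xi_j=2B+\xi(\pi,j)$ if $j$ is odd. We also put $(\xi_0,\xi_1,\xi_2,\xi_3)=(-3,-2,-1,4B)$ and $X_0=0$, and define

$$s_k=(\xi_{k+1}-\xi_k)(\epsilon_kz_k,1),\qquad f_0=0,\qquad f_{k+1}=f_k+g_k^Ts_k .$$

By (d), $s_k$ is a positive multiple of $d_k$.

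**Part II.** (One step) Once $G_{k+1}$ is chosen, set

$$h_{k+1}=\epsilon_k\,G_{k+1}^Tz_k/\epsilon_{k+1},$$

so that $g_{k+1}^Td_k=0$. Let $\langle\cdot\rangle_k$ denote the average over $j\in J_k$, and put

$$U_j=G_{j+1}-G_j,\qquad\eta_j=\frac{\epsilon_{j+1}h_{j+1}-\epsilon_jh_j}{\epsilon_k},\qquad a_j(z)=U_j^Tz-\eta_j .$$

Then $y_j^Td_k=D_k\epsilon_ka_j(z_k)$, and (1.1) and (2.1) become

$$\epsilon_kD_{k+1}=\frac{\langle a_j(z_k)\,(y_j-\tau_ks_j)^Tg_{k+1}\rangle_k}{\langle a_j(z_k)^2\rangle_k}+\epsilon_k\epsilon_{k+1}h_{k+1},$$

$$\frac{\epsilon_{k+1}}{\epsilon_k}z_{k+1}=z_k-\frac{G_{k+1}+\epsilon_k\epsilon_{k+1}h_{k+1}z_k}{\epsilon_kD_{k+1}} .$$

Under (a)–(c), we have $y_j^Tg_{k+1}=U_j^TG_{k+1}+O(\epsilon^2)$ and

$$s_j^Tg_{k+1}=(\xi_{j+1}-\xi_j)\,G_{k+1}^T(\epsilon_jz_j-\epsilon_kz_k)=O(\epsilon),$$

uniformly in $j$ and $k$. Dropping the terms that vanish with $\epsilon$, and replacing $\epsilon_{k+1}/\epsilon_k$ by 1, gives the *ideal step*

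$$z_{k+1}=z_k-\frac{G_{k+1}}{\omega_k},\qquad\epsilon_kD_{k+1}=\omega_k=\frac{\langle a_j(z_k)\,U_j^TG_{k+1}\rangle_k}{\langle a_j(z_k)^2\rangle_k}. \tag{5.2}$$

If $\langle a_j(z_k)^2\rangle_k>0$, then a point $z'=z_k-G_{k+1}/\omega$ is the result of the ideal step precisely when

$$\langle a_j(z_k)\,a_j(z')\rangle_k=0. \tag{5.3}$$

We next bound the numbers $\eta_j$; this is where the memory schedule enters. For large $k_0$, an index $j\le3$ belongs to $J_k$ only if $k\le k_0$, and then $|\eta_j|\le10$. For $j\ge4$, property (b) gives $|\eta_j|\le9\,\bar k^7\,\bar j^{-8}$.

If $k\le k_0$ or $\ell_k\ge k/2$, the last bound is at most $9\cdot2^8/k_0$. Otherwise $|J_k|>k/2$, and

$$\sum_{j\in J_k}\eta_j^2\le81k^{14}\sum_{j\ge k^{7/8}}j^{-16}=O(k^{7/8}).$$

So, for large $k_0$ and all $k$,

$$\sum_{j\in J_k,\ j\ge4}\eta_j^2\le\frac{|J_k|}{160},\qquad\langle\eta_j^2\rangle_k\le101. \tag{5.4}$$

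**Part III.** (The first three steps) Let $w$ be a unit vector orthogonal to $v_0$ and $v_1$. Choose

$$G_1=\Lambda v_0-3w,\qquad G_2=w,\qquad G_3=(\Lambda-10)v_1,\qquad z_0=w+\frac{4G_1}{\|G_1\|^2},$$

and $d_0=-g_0=4\epsilon_0(\epsilon_0z_0,1)$. Thus $h_0=4$ and $G_0=O(\epsilon^2)$. In the limit $\epsilon\to0$, formula (5.2) gives the following.

- At $k=0$: $h_1=1$, $a_0(z_0)=4$, $\omega_0=\|G_1\|^2/4$ and $z_1=w$.
- At $k=1$: $h_2=1$, $a_0(z_1)=0$ and $a_1(z_1)=4$. For either value of $m_1$, we get $\omega_1=1$ and $z_2=0$.
- At $k=2$: $h_3=0$, and $a_0,a_1,a_2$ take the values $3,0,1$ at $z_2$. We get $\omega_2=-(\Lambda-10)$ and $z_3=v_1$.

By continuity, (a)–(d) hold for $j\le3$ when $\epsilon$ is small.

**Part IV.** (An ideal double step) Suppose that (a)–(d) hold up to $k=2i+1\ge3$. Write $v=v_i$, $v'=v_{i+1}$ and $v''=v_{i+2}$. In this part, the constants in $O(\cdot)$ are absolute.

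We freeze the scale at $\epsilon_k$ for two steps and require $h_{k+1}=h_{k+2}=1$. This fixes $\eta_k=1-h_k$ and $\eta_{k+1}=0$, and (5.4) holds for both $J_k$ and $J_{k+1}$. For an unknown $\zeta$ with $\|\zeta\|\le R$ and $v'^T\zeta=1$, put

$$z_{k+1}=\frac\zeta\Lambda,\qquad G_{k+1}=\frac{z_k-z_{k+1}}{(z_k-z_{k+1})^Tz_k},\qquad G_{k+2}=\Lambda v',\qquad z_{k+2}=z_{k+1}+v' .$$

Then $G_{k+1}^Tz_k=G_{k+2}^Tz_{k+1}=1$, as required, and $G_{k+1}=v+O(R/\Lambda)$. We must arrange (5.3) for both steps.

Write $v_{(j)}=v_{\lfloor j/2\rfloor}$. By (a), $U_j=(-1)^j\Lambda v_{(j)}+O(1)$. Hence

$$a_j(z_{k+1})=(-1)^jv_{(j)}^T\zeta-\eta_j+O(R/\Lambda), \tag{5.5}$$

$$\frac{a_j(z_k)}\Lambda=(-1)^jv_{(j)}^Tv+O\Big(\frac{R+|\eta_j|}\Lambda\Big),$$

and the last formula also holds with $z_{k+2}$ and $v'$ in place of $z_k$ and $v$. After division by $\Lambda$, the two equations (5.3) read

$$\big\langle(v_{(j)}^Tv)\,(v_{(j)}^T\zeta-(-1)^j\eta_j)\big\rangle_k=O(R^2/\Lambda),$$

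$$\big\langle(v_{(j)}^Tv')\,(v_{(j)}^T\zeta-(-1)^j\eta_j)\big\rangle_{k+1}=O(R^2/\Lambda),$$

with right sides that depend continuously on $\zeta$.

Let $\phi$ and $\phi''$ be the fractions of indices in $J_k$ with $v_{(j)}=v$ and $v_{(j)}=v''$, respectively. Let $\psi$ and $\psi''$ be the corresponding fractions in $J_{k+1}$. In the unknowns $v^T\zeta$ and $v''^T\zeta$, the left sides are affine. Their constant terms are $O(1)$ by (5.4), and their matrix is

$$\begin{pmatrix}\phi&-\phi''/3\\-\psi/3&-\psi''/3\end{pmatrix},\qquad\text{with determinant }-\tfrac13\phi\psi''-\tfrac19\phi''\psi .$$

Read backwards from its last index, $J_k$ carries the vectors $v,v,v'',v'',v',v',\dots$, and $J_{k+1}$ carries $v',v,v,v'',v'',v',\dots$. Both windows have at least three elements. Therefore $\phi''\ge\frac14$ and $\psi\ge\frac14$, and the determinant has modulus at least $1/144$.

With the right sides set to zero, the solution thus satisfies $\|\zeta\|\le R-1$ for an absolute constant $R$. Fix this $R$ and take $\Lambda$ large. Brouwer's theorem then gives a solution of the full equations with $\|\zeta\|\le R$.

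We also need lower bounds on the denominators in (5.2). First, $\langle a_j(z_k)^2\rangle_k\ge\Lambda^2/10$ for large $\Lambda$. Second, at least a fifth of the indices in $J_{k+1}$ have $v_{(j)}=v'$. By (5.5), such an index has $|a_j(z_{k+1})|\ge\frac12$ whenever $|\eta_j|\le\frac14$. By (5.4), there are at most $|J_{k+1}|/10+2$ exceptions, and $j=k+1$ is not one of them. Hence $\langle a_j(z_{k+1})^2\rangle_{k+1}\ge1/120$.

The two steps are therefore ideal steps, with $\omega_k=1+O(R/\Lambda)$ and $\omega_{k+1}=-\Lambda$.

**Part V.** (The actual double step) For $j=k+1$, and then for $j=k+2$, choose a point $\Gamma$ of the net within $\delta$ of the ideal $G_j$. Take $G_j=\kappa\Gamma$, where $\kappa$ is the multiple of $1/\bar j$ nearest to $\epsilon_j/(\epsilon_{j-1}\Gamma^Tz_{j-1})$. Then perform the actual step of Part II.

The right sides of (5.2) are rational functions of $z_k$, $G_{k+1}$ and the window averages of $U_jU_j^T$, $\eta_jU_j$ and $\eta_j^2$. All these quantities are bounded in terms of $\Lambda$, and Part IV bounds the denominators away from zero. Also, $\epsilon_{j+1}/\epsilon_j=1+O(1/k_0)$.

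It follows, first for $j=k+1$ and then for $j=k+2$, that $\kappa$ differs from 1, and $G_j$, $z_j$ and $\epsilon_{j-1}D_j$ differ from their ideal values, by at most

$$C_\Lambda(\delta+1/k_0)+C'\epsilon .$$

Here $C_\Lambda$ depends only on $\Lambda$, while $C'$ is independent of $k$ and $\epsilon$. By the order in which the constants are chosen, this error can be made as small as needed.

In particular, $G_j$ is admissible, and the choice of $\kappa$ gives $|h_j-1|\le1/\bar j$. The ideal values satisfy (a), (c) and (d) with a margin depending only on $\Lambda$; for instance, $\|z_{k+2}-v'\|\le R/\Lambda$. So (a)–(d) hold up to $k+2$, and the induction continues.

**Part VI.** (The function) Constants may now depend on the whole construction. We have $|f_{k+1}-f_k|+\|X_{k+1}-X_k\|\le C\epsilon_k$. For $j<k$, it follows that

$$|f_j-f_k|+|g_j^T(x_k-x_j)|+|g_k^T(x_k-x_j)|\le C(j+1)^{-6}.$$

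By (5.1) and the placement of the $\xi_j$,

$$|\xi_j-\xi_k|\ge c\,(j+1)^{-3}\qquad\text{and}\qquad\|G_j-G_k\|\le C|\xi_j-\xi_k| .$$

Also $|\epsilon_jh_j-\epsilon_kh_k|\le C(j+1)^{-7}$. Thus, for all $j$ and $k$,

$$\|g_j-g_k\|\le C\|x_j-x_k\|,\qquad|f_j-f_k-g_k^T(x_j-x_k)|\le C\|x_j-x_k\|^2 .$$

These inequalities pass to the closure of the bounded set $\{x_k\}$. By Whitney's extension theorem [12, Chapter VI, Theorem 4], data satisfying them on a compact set extend to a function $F$ on $\mathbb R^n$ with Lipschitz gradient. So $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.

The balls with centers $x_k$ and radii $r_k=c\,(k+1)^{-3}$ are disjoint for small $c$. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to 1 near the origin. Add to $F$ the function

$$A\sum_k\|x-x_k\|^2\,\chi\big((x-x_k)/r_k\big),$$

where $A$ exceeds the Lipschitz constant of $\nabla F$. The terms have disjoint supports and uniformly Lipschitz gradients, so the new function still has a Lipschitz gradient. The data are unchanged. Since $g_{k+1}^Td_k=0$, assertion (i) now holds.

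Finally, use a smooth cutoff to replace this function by $\|x\|^2$ outside a large ball. The result $f$ satisfies (H) and has bounded level sets. Assertion (ii) follows from $f_{k+1}-f_k=g_k^Ts_k<0$ and $g_{k+1}^Td_k=0$. Assertion (iii) follows from (a) and $g_0\ne0$. □

The counterexample uses stationary steps. It therefore applies to Fatemi's $\beta_k^1$ and $\beta_k^2$ and to the weight function in (2.2). It also applies to his method with $M=\infty$, whose descent safeguard is never triggered.

## 6 Conclusions

Under (H), (1.2) and (2.2), the old conjugacy conditions can replace truncation, and full memory even gives an angle condition. For $n\ge4$ and $m_k\ge2$, convergence is guaranteed when $k-m_k=O(k^{\nu_n})$ and can fail when $k-m_k\ge k^{7/8}$. In particular, among the schedules $m_k=\min\{k,\max(2,\lfloor\rho k\rfloor)\}$ with $0\le\rho\le1$, only $\rho=1$ guarantees convergence.

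We have not determined the critical exponent between $\nu_n$ and $7/8$, nor whether it depends on $n$. The counterexample needs $n\ge4$, and we prove only that its gradient is Lipschitz. The angle bound in Theorem 4.1 depends on the run. For Fatemi's original weight functions, our convergence theorems require stationary steps.

## References

[1] Y.H. Dai, Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13 (2002) 693–701.

[2] Y.H. Dai and C.X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search. *SIAM J. Optim.* 23 (2013) 296–320.

[3] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* 43 (2001) 87–101.

[4] A. Denjoy, Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* 11 (1932) 333–375.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

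[6] M. Fatemi, A limited memory class of conjugate gradient methods. *Pac. J. Optim.* 15 (2019) 457–475.

[7] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992) 21–42.

[8] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* 16 (2005) 170–192.

[9] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49 (1952) 409–436.

[10] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[11] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, 1984, pp. 122–141.

[12] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
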